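# The Price of Self-Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalizing neural networks (SNNs) were proposed with two promises: activations converge to zero mean and unit variance, and gradients neither vanish nor explode. It is now known that gradients do explode for their activation function, the SELU. We determine how far any design can keep both promises in the moment model of the original paper.

1. An activation that contracts the variance by a factor $\rho$ multiplies squared gradients by at least $1+(1-\rho)^2/(1+2\rho)$ per layer. The bound is attained by a unique activation, up to sign.
2. Let activations depend on the layer, and keep the absolute row sums of the weights uniformly below one. Then an error $e^{-r(L)}$ at depth $L$ is compatible with bounded gradients if and only if $\sum_L (r(L)/L)^2<\infty$. Even $e^{-\sqrt L}$ is impossible.
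3. This barrier disappears exactly at row sum one. There, every such rate can be exponentiated, which gives errors as small as $\exp(-\exp(L^{1/2-o(1)}))$.

We also construct networks of fixed width that self-normalize almost surely and, with high probability, have bounded Jacobians at all depths.

## Introduction

Deep networks need stable signals in both the forward and the backward pass. Klambauer et al. [1] proposed to obtain both from the activation function. They proved that the mean and variance of SELU activations converge geometrically to a fixed point. From bounds on the variance, they concluded that gradients cannot explode.

That conclusion does not follow. In wide networks, each layer multiplies squared gradients by a number $\chi$, the mean squared slope of the activation [2, 3]. Philipp et al. [4] showed that SELU networks have exploding gradients, and $\chi\approx1.0716$ is computed in [5, 6]. The closest general result is due to Lu, Gould and Ajanthan [7, Proposition 2]: among activations with Gaussian mean zero and variance one, only $\pm z$ has $\chi=1$.

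Remedies include giving up the zero mean [7], tuning the activation to the depth [5, 6], and letting the nonlinearity decay across layers [8]. A conflict between self-normalization and gradient growth has also been observed within SELU-like families [9]. To our knowledge, none of these works bounds the gradient growth that a given amount of normalization requires, or finds the fastest normalization that bounded gradients permit.

We answer both questions. The second answer depends on the row sum $\omega$ of the weights, a parameter that [1] keeps close to zero. At $\omega=1$ the mean of the activations can serve as a memory for the error of the variance, and far faster normalization becomes possible.

## Self-normalization and Gradient Growth

**Moments and gain.** An *activation* is a locally Lipschitz function whose derivative is polynomially bounded. Let $Z$ be standard normal. Following [1], consider a layer whose weight rows have sum $\omega$ and squared norm $\tau$. It maps the mean and variance $(\mu,\nu)$ to the mean and variance of $f(\omega\mu+\sqrt{\tau\nu}\,Z)$. Its *gain* is $\tau\,\mathbb E f'(\omega\mu+\sqrt{\tau\nu}\,Z)^2$, the factor by which it multiplies squared gradients (Section A1).

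We call $f$ *normalized* if $\mathbb Ef(Z)=0$ and $\mathbb Ef(Z)^2=1$. For such $f$ put

$$\kappa(f)=\frac{d}{d\nu}\operatorname{Var}f(\sqrt\nu Z)\Big|_{\nu=1},\qquad \chi(f)=\mathbb E|\nabla f(Z)|^2 .$$

For $(\omega,\tau)=(0,1)$, the Jacobian of the moment mapping at its fixed point has eigenvalues $0$ and $\kappa$. Thus every contraction constant is at least $|\kappa|$. The definitions also apply to units $f:\mathbb R^k\to\mathbb R$ that read $k$ net inputs, with $Z\sim\mathcal N(0,I_k)$.

**The optimal activation function.**

**Theorem 1 (Gain Required for Contraction).** *Let $f:\mathbb R^k\to\mathbb R$ be normalized, let $0\le\rho\le1$, and suppose $\kappa(f)\le\rho$. Then*

$$\chi(f)\ \ge\ 1+\frac{(1-\rho)^2}{k+2\rho}.$$

*Equality holds exactly for $f(z)=s^{-(k+2)/4}\,(a\cdot z)\,e^{-c|z|^2}$, where $|a|=1$, $s=\frac{k+2\rho}{k+2}$ and $c=\frac{1-s}{4s}$.*

*Proof sketch.* Contraction forces $f^2$ to concentrate near the origin, and concentration costs slope, as in Heisenberg's inequality. The zero-mean constraint raises the cost to that of the first excited state of a harmonic oscillator. Complete proofs of all theorems are in Section A2.

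For $k=1$ and $\rho<1$, the optimal activation has the variance mapping $\nu\mapsto\nu\,(s+(1-s)\nu)^{-3/2}$. In logarithmic coordinates its slope lies in $(-\frac12,1)$, so every positive variance converges to $1$.

For $k\ge3$, explicit normalization over a group, $f(z)=\sqrt k\,z_1/|z|$, has $\kappa=0$ and $\chi=1+1/(k-2)$. This matches the lower bound $1+1/k$ to leading order.

Even the invariance of the domain in [1, Theorem 1], without contraction, forces gradient explosion.

**Corollary 1.** *Suppose that, for $\omega=0$ and all $\tau\in[0.95,1.1]$, an activation $f:\mathbb R\to\mathbb R$ maps variances in $[0.8,1.5]$ into $[0.8,1.5]$. Then for some such $\tau$ it has a fixed point in this interval with gain greater than $1.0136$.*

| Activation | $\kappa$ | Gain per layer | Gain over 100 layers |
|---|---|---|---|
| SELU | 0.7826 | 1.0716 | about 1000 |
| $1.1246\,z\,e^{-0.0424z^2}$ (optimal) | 0.7826 | 1.0184 | 6.2 |
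| Any activation in Corollary 1 | | $>1.0136$ | $>3.8$ |

At the contraction rate of the SELU, the explosion exponent $\log\chi$ can therefore be divided by about $3.8$, and by no more.

**Layer-dependent activations.** From now on $k=1$. Theorem 1 shows that a contraction of size $\varepsilon$ costs only order $\varepsilon^2$. It therefore pays to spread a fixed total gain over many layers.

**Corollary 2.** *Fix $1<\Gamma<2$. Among normalized $f_1,\dots,f_L$ with $\prod_\ell\chi(f_\ell)\le\Gamma$, the infimum of $\prod_\ell|\kappa(f_\ell)|$ is*

$$\exp\big(-\sqrt{3L\log\Gamma}+O_\Gamma(1)\big).$$

This concerns only the linearized mapping. At gain $2$, a single layer can already have $\kappa=0$. To treat every finite total gain, we turn to the nonlinear dynamics.

A *network* is a sequence of normalized activations $f_\ell$ and row sums $\omega_\ell$, with $\tau=1$. These conventions are a choice of units. Along any reference trajectory, affine rescaling normalizes the activations, absorbs biases, and replaces $(\omega,\tau)$ by $(\omega/\sqrt\tau,1)$.

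We use the coordinates $(\mu,\sigma)$, where $\sigma=\sqrt\nu$. Let $g_\ell$ be the moment mapping of layer $\ell$, and let $\Omega=\{|\mu|\le0.1,\ 0.8\le\sigma^2\le1.5\}$ be the domain of [1].

**Definition 1 (Rate of self-normalization).** Put

$$e_{j,L}=\sup_{p\in\Omega}\big|g_L\circ\dots\circ g_{j+1}(p)-(0,1)\big| .$$

Let $r\ge0$ be nondecreasing. A network *has rate $r$* if, for each fixed $j\ge0$, we have $e_{j,L}=O(e^{-r(L)})$ as $L\to\infty$. It has *bounded gradients* if $\prod_\ell\chi(f_\ell)<\infty$.

As in [1], a perturbation may enter at any layer. SELU networks have a linear rate $r$.

**Theorem 2 (Square-Root Barrier).** *Let $0\le\omega_0<1$.*

*(a) If $|\omega_\ell|\le\omega_0$ and $\chi(f_\ell)\le1+(1-\omega_0)^2/144$ for $j<\ell\le L$, then*

$$e_{j,L}\ \ge\ \frac1{10}\exp\Big(-18\sum_{\ell=j+1}^L\sqrt{\chi(f_\ell)-1}\Big).$$

*(b) A network with all $|\omega_\ell|\le\omega_0$, bounded gradients and rate $r$ exists if and only if*

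$$\sum_{L\ge1}\Big(\frac{r(L)}L\Big)^2<\infty. \tag{1}$$

*(c) If all $\omega_\ell=0$, condition (1) is necessary even when the rate is required only for $j=0$.*

Thus $r(L)\sim\sqrt L/\log L$ is attainable and $r(L)=\sqrt L$ is not. The lower bound assumes no regularity that is uniform across layers. It restricts the gain only at the fixed point.

**Storing the error in the mean.** The hypothesis $\omega_0<1$ is sharp.

**Theorem 3 (Doubly Exponential Normalization).** *Let $r$ satisfy (1) and let $\eta>0$. There is a network with $\omega_\ell\in\{0,1\}$ and smooth, increasing, uniformly Lipschitz activations such that, for each $j$,*

$$e_{j,L}=O\big(\exp(-e^{r(L)})\big).$$

*Along every trajectory, the product $\Gamma_{j,L}$ of the gains of layers $j+1,\dots,L$ satisfies*

$$1\ \le\ (\sigma_j/\sigma_L)^2\,\Gamma_{j,L}\ \le\ 1+\eta. \tag{2}$$

*Proof sketch.* Weak even nonlinearities copy the error of $\sigma$ into $\mu$, where $\omega=1$ preserves it. Weak odd nonlinearities then damp the error of $\sigma$ and leave the copy unchanged. A third phase subtracts the copy and cancels the error to first order. Such a block squares the error, and it costs only $O(1/m)$ when spread over $m$ layers.

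These networks converge faster than any geometric sequence for suitable $r$. By (2), gradients change by the rescaling of the signal itself and by at most a further factor $1+\eta$. Large weights are not needed, since an orthogonal matrix that fixes the all-ones vector $\mathbf 1$ has $\omega=\tau=1$.

**Networks of fixed width.** Normalization and bounded gradients can also coexist without any Gaussian approximation. Let $W_1,W_2,\dots$ be independent Haar orthogonal maps of $H=\mathbf 1^\perp\subset\mathbb R^n$, extended by $W_\ell\mathbf 1=0$. Set $x_\ell=f_\ell(W_\ell x_{\ell-1})$, with $f_\ell$ applied entrywise. Here $\mu_\ell$ and $\sigma_\ell$ denote the mean and standard deviation of the $n$ entries of $x_\ell$.

**Theorem 4 (Fixed Width, Infinite Depth).** *For every $n\ge3$ and $\eta>0$ there are $a,\beta\in(0,1)$ such that the activations $f_\ell(z)=z+a\ell^{-2/3}(\tanh z-\beta z)$ have the following properties for each nonconstant input $x_0$.*

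*(a) Almost surely, $(\mu_L,\sigma_L)\to(0,1)$.*

*(b) With probability at least $1-\eta$, simultaneously for all $L$, the $n-2$ largest singular values of $(\sigma_0/\sigma_L)\,\partial x_L/\partial x_0$ lie in $[1-\eta,1+\eta]$.*

The loss of two directions is natural, because normalization forgets shift and scale.

**Scope of the results.** Theorems 1–3 concern the moment model of [1], with one row sum per layer. This model is exact for the random networks of Section A1 when the width tends to infinity first. The lower bounds are not claimed for trained weights that are correlated across layers. We do not know whether the rate in Theorem 3 is optimal, and Theorem 4 asserts no rate.

## Conclusion

A single activation cannot contract the variance without exponential gradient growth, and Theorem 1 gives the least possible growth. Layer-dependent activations remove the growth. For the small row sums used in SNNs, they then normalize at exactly the rates in (1), so geometric convergence is lost. Row sums equal to one restore geometric convergence and exceed it.

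# Appendix

Section A1 collects Gaussian facts and relates the moment model to wide networks. Section A2 proves the theorems, using two lemmata that are proved in Section A3.

## A1 Background

Let $u=\sum_d u_d$ be the Hermite expansion under $\mathcal N(0,sI)$. Then

$$s\,\mathbb E|\nabla u|^2=\sum_d d\,\mathbb Eu_d^2. \tag{3}$$

This gives the Poincaré inequality $s\,\mathbb E|\nabla u|^2\ge\operatorname{Var}u$, with equality only for affine $u$. For even $u$, the right side can be doubled.

For random variables, $\|\cdot\|$ denotes the $L^2$ norm. In one dimension, integration by parts gives $\mathbb E[Zu(Z)]=\mathbb Eu'(Z)$ and $\|Zu\|^2=\|u\|^2+2\mathbb E[Zuu']$. Since $2|Zuu'|\le\frac12Z^2u^2+2u'^2$, we obtain

$$\|Zu\|^2\le2\|u\|^2+4\|u'\|^2. \tag{4}$$

**The wide limit.** The following argument is standard [2, 3], and we record it with prescribed row sums. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Take

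$$W_\ell=\omega_\ell\mathbf 1\mathbf 1^\top/n+G_\ell\Pi/\sqrt n,$$

with independent standard Gaussian matrices $G_\ell$. Suppose the empirical moments of $x_0$ tend to $(\mu_0,\sigma_0)$, with $\sigma_0>0$. Put $\xi_\ell=(\partial x_\ell/\partial x_0)\xi_0$ for an independent standard Gaussian vector $\xi_0$.

As $n\to\infty$, the empirical mean of $(x_\ell,\xi_\ell)$ tends in probability to $(\mu_\ell,0)$. The empirical covariance tends to $\operatorname{diag}(\sigma_\ell^2,\Gamma_{0,\ell})$.

To see this, condition on layer $\ell-1$. The coordinate pairs $(z,\zeta)$ of $(W_\ell x_{\ell-1},W_\ell\xi_{\ell-1})$ are i.i.d. Gaussian. Their mean is $\omega_\ell$ times the previous empirical mean, and their covariance is the previous empirical covariance. Chebyshev's inequality for the first and second moments of $(f_\ell(z),f_\ell'(z)\zeta)$ completes the induction.

## A2 Proofs of the Theorems

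### A2.1 Proof of Theorem 1 and its corollaries

Differentiating the Gaussian density in $\nu$ gives

$$M:=\mathbb E[|Z|^2f(Z)^2]=k+2\kappa(f)\le(k+2)s.$$

Let $\varphi_s$ be the density of $\mathcal N(0,sI_k)$, and let $\mathbb E_s$ be its expectation. Write $f=uw$, where

$$w=\sqrt{\varphi_s/\varphi_1}=s^{-k/4}e^{-c|z|^2}.$$

Then $\mathbb E_su^2=1$, $\mathbb E_s[|z|^2u^2]=M$ and $\mathbb E_s[u/w]=0$. Integration by parts gives $\mathbb E_s[z\cdot\nabla(u^2)]=M/s-k$. Therefore

$$\chi(f)=\mathbb E_s|\nabla u-2czu|^2=\mathbb E_s|\nabla u|^2+\frac k2\Big(\frac1s-1\Big)-\frac M4\Big(\frac1{s^2}-1\Big). \tag{5}$$

We claim that $s\,\mathbb E_s|\nabla u|^2\ge1$. Split $u=u_o+u_e$ into its odd and even parts. These are orthogonal, and so are their gradients. The odd part has mean zero, so $s\,\mathbb E_s|\nabla u_o|^2\ge\mathbb E_su_o^2$.

The even part is orthogonal to the unit vector $1/w$ of $L^2(\varphi_s)$. With $t=\frac{1-s}{1+s}\le\frac1{k+1}$, we have

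$$\big(\mathbb E_s[1/w]\big)^2=\Big(\frac{2\sqrt s}{1+s}\Big)^k=(1-t^2)^{k/2}\ge1-\frac k{(k+1)^2}\ge\frac34 .$$

Bessel's inequality for the constant function $1$ now gives $(\mathbb E_su_e)^2\le\frac14\mathbb E_su_e^2$. By (3),

$$s\,\mathbb E_s|\nabla u_e|^2\ge2\operatorname{Var}_su_e\ge\tfrac32\,\mathbb E_su_e^2 .$$

This proves the claim. Inserting it and $M\le(k+2)s$ into (5) yields

$$\chi(f)\ge1+\frac{(k+2)(1-s)^2}{4s}=1+\frac{(1-\rho)^2}{k+2\rho}.$$

Equality requires that $u_e=0$ and that $u_o$ is linear. Conversely, $u=a\cdot z/\sqrt s$ has $M=(k+2)s$ and gives equality. ∎

*Proof of Corollary 1.* Put $Q(x)=\operatorname{Var}f(\sqrt xZ)$ and $T(x)=x/Q(x)$. The hypothesis gives $Q\in[0.8,1.5]$ on $[0.76,1.65]$. In particular, $T(0.76)\le0.95$ and $T(1.65)\ge1.1$.

Choose a subinterval on which $T$ runs from $0.95$ to $1.1$ and stays between these values. By the mean value theorem, it contains an $x$ with

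$$1-\frac{xQ'(x)}{Q(x)}=\frac{d\log T}{d\log x}\ge\frac{\log(1.1/0.95)}{\log(1.65/0.76)}>0.189.$$

The variance $Q(x)$ is a fixed point for $\tau=T(x)$. The normalized version of $z\mapsto f(\sqrt x z)$ has $\kappa=xQ'(x)/Q(x)<0.811$, and its $\chi$ is the gain at that fixed point. Theorem 1 bounds this gain below by $1+0.189^2/2.622>1.0136$. ∎

*Proof of Corollary 2.* Every $\chi(f_\ell)$ lies in $[1,\Gamma]$. Since $\Gamma<2$, Theorem 1 gives $\kappa(f_\ell)\ge\kappa_0$ for some $\kappa_0=\kappa_0(\Gamma)>0$.

For $\kappa\in[\kappa_0,1]$, put $y=\log\big(1+\frac{(1-\kappa)^2}{1+2\kappa}\big)$. Expansion at $\kappa=1$ gives $-\log\kappa=\sqrt{3y}+O_\Gamma(y)$. Hence

$$-\log\kappa(f_\ell)\le\sqrt{3\log\chi(f_\ell)}+C_\Gamma\log\chi(f_\ell),$$

which also holds trivially if $\kappa(f_\ell)>1$. Summing and applying Cauchy–Schwarz proves the lower bound. It is attained by $L$ equal optimal activations with $\chi=\Gamma^{1/L}$. ∎

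### A2.2 Proof of Theorem 2

**Part (a).** Write $\varepsilon_\ell=\sqrt{\chi(f_\ell)-1}\le(1-\omega_0)/12$. Start at layer $j$ from $(0,1-t)\in\Omega$, where $0\le t\le0.1$, and put $v_\ell=1-\sigma_\ell$.

The quantity $\max_{j\le\ell\le L}v_\ell$ is continuous in $t$. It equals $0$ at $t=0$ and is at least $0.1$ at $t=0.1$. Choose $t$ so that it equals $0.1$.

We use an invariant cone, as in hyperbolic dynamics. If $v_{\ell-1}>0$ and $|\mu_{\ell-1}|\le v_{\ell-1}$, then Lemma 1 gives

$$|\mu_\ell|\le(\omega_0+3\varepsilon_\ell)v_{\ell-1}\le(1-9\varepsilon_\ell)v_{\ell-1}\le v_\ell .$$

By induction, this holds for all $j<\ell\le L$. Multiply the last inequality from the layer where $v_\ell=0.1$ onward. The claim follows because $1-x\ge e^{-2x}$ on $[0,\frac34]$.

**Part (b), necessity.** Bounded gradients mean that $\sum\varepsilon_\ell^2<\infty$. Thus (a) applies for some $j$ and all $L>j$, and gives $r(L)\le C+18\sum_{\ell\le L}\varepsilon_\ell$. Condition (1) follows from Hardy's inequality,

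$$\sum_L\Big(\frac1L\sum_{\ell\le L}\varepsilon_\ell\Big)^2\le4\sum_\ell\varepsilon_\ell^2 .$$

**Part (b), sufficiency.** Set $N_i=\lceil2r(2^{i+2})\rceil+i$. Since $r$ is nondecreasing, (1) implies

$$\sum_iN_i^2\,2^{-i}<\infty. \tag{6}$$

Take $c$ from Lemma 2(iii) for $I=[\frac12,\frac32]$, and let all $\omega_\ell=0$. For $i\ge i_0$, fill the layers in $(2^i,2^{i+1}]$ with the activation $f_{1,\varepsilon}$ of Lemma 2, where $\varepsilon=N_i/(c2^i)$. Earlier activations are the identity.

For large $i_0$, each such range contracts $|\sigma-1|$ by at least the factor $e^{-N_i}$, and no layer increases it. If $2^{i+1}<L\le2^{i+2}$, $i\ge i_0$ and $2^i\ge j$, then $e_{j,L}\le e^{-N_i}\le e^{-r(L)}$. By (6) and Lemma 2(i), gradients are bounded. Increasing $i_0$ even gives (2).

**Part (c).** Choose $j$ so that all later $\varepsilon_\ell$ are sufficiently small. The first $j$ layers act on $\sigma$ by a real-analytic function on $(0,\infty)$. It fixes $1$ and tends to $0$ at $0$, so it is constant on no interval. Hence the values of $\sigma_j$ reached from $\Omega$ include $[1-v_0,1]$ or $[1,1+v_0]$ for some $v_0\in(0,0.1]$.

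In either case, repeat the proof of (a) with $v_\ell=|\sigma_\ell-1|$ and with $v_0$ in place of $0.1$. In the second case use Lemma 1(ii). We obtain $e_{0,L}\ge v_0\exp(-C\sum_{\ell\le L}\varepsilon_\ell)$, and Hardy's inequality again gives (1). ∎

### A2.3 Proof of Theorem 3

We use the activations $f_{1,\varepsilon}$ and $f_{2,\varepsilon}$ and the matrices $B_1$ and $B_2$ of Lemma 2.

**Cancelling the error.** For $t\in[0,1]$, a *cancellation stage* consists of $3m$ layers with $\omega=1$:

- $m$ layers with activation $f_{2,1/m}$,
- then $m$ layers with $f_{1,1/m}$,
- then $m$ layers with $f_{2,-t/m}$.

The stage fixes $(0,1)$. By (9), its Jacobian there tends to $e^{-tB_2}e^{B_1}e^{B_2}$ as $m\to\infty$. The lower right entry of this limit is

$$e^{-1}\cosh 1\,\cosh t-\sinh1\,\sinh t .$$

It is positive at $t=0$. It is negative at $t=1$, because $\tanh^2 1>e^{-1}$. So for every large $m$, some $t_m\in(0,1)$ makes the lower right entry of the exact Jacobian vanish. We fix $t=t_m$.

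Let $F_m(\sigma)$ be the standard deviation after this stage, started from $(0,\sigma)$. Then $F_m(1)=1$ and $F_m'(1)=0$. The stage has $\sum|\varepsilon|\le3$. Lemma 2(ii) therefore gives a constant $C_1\ge1$, independent of $m$, such that

$$|F_m(\sigma)-1|\le C_1|\sigma-1|^2\qquad\text{for }|\sigma-1|\le\tfrac12. \tag{7}$$

After enlarging $C_1$, every intermediate state also lies within $C_1|\sigma-1|$ of $(0,1)$.

**Blocks.** Choose a compact interval $I$ with $[\frac12,\frac32]\subset I\subset(0,\infty)$. By Lemma 2(ii), we may assume that $I$ contains every $\sigma$ reached from $\Omega$ by any part of any cancellation stage. Take $c$ from Lemma 2(iii), and choose an integer $T\ge1$ with $e^{-cT}|I|\le1/(2C_1)$.

A *block* is a damping stage followed by a cancellation stage. The *damping stage* has $Tm$ layers with activation $f_{1,1/m}$ and $\omega=0$. It resets the mean to zero and moves $\sigma$ towards $1$.

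Consider a sequence of blocks with sufficiently large, possibly different, values of $m$. Identity layers with $\omega=0$ may lie between blocks. Start from $\Omega$ at any layer. Damping and identity layers preserve $\Omega$, so $\sigma\in I$ when the first complete block begins.

Let $\delta_b$ be $|\sigma-1|$ after the damping stage of the $b$-th complete block. Then $C_1\delta_1\le\frac12$, and (7) gives $\delta_{b+1}\le C_1\delta_b^2$. From that point on, the distance to $(0,1)$ is therefore at most

$$C_1\delta_b\le2^{-2^{b-1}}. \tag{8}$$

**The schedule.** For $i\ge i_0$, put $N_i$ blocks into the layers $(2^i,2^{i+1}]$, each with

$$m=m_i=\Big\lfloor\frac{2^i}{(T+3)N_i}\Big\rfloor.$$

All remaining layers are identity layers with $\omega=0$. By (6), $m_i\to\infty$.

The sum of $\varepsilon^2$ over this range is at most $N_i(T+3)/m_i\le2(T+3)^2N_i^22^{-i}$. For large $i_0$, the total sum is as small as we please, and Lemma 2(i) gives (2).

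Finally, let $2^{i+1}<L\le2^{i+2}$, with $i\ge\max(i_0,2)$ and $2^i\ge j$. At least $N_i$ complete blocks lie between layers $j$ and $L$. Since $2^{N_i-1}\log2\ge e^{r(L)}$, (8) gives $e_{j,L}\le\exp(-e^{r(L)})$. ∎

### A2.4 Proof of Theorem 4

Let $Y$ be a coordinate of a uniform vector of length $\sqrt n$ in $H$. Set

$$\beta=\mathbb E[Y\tanh Y],\qquad h(z)=\tanh z-\beta z,\qquad\varepsilon_\ell=a\ell^{-2/3},\quad a\le\tfrac12.$$

Then $0<\beta<1$ and $|h'|\le1$. Also $\sum\varepsilon_\ell=\infty$ and $\sum\varepsilon_\ell^2=O(a^2)$. Constants below depend only on $n$.

**Reduction to stochastic approximation.** The product $U_\ell=W_\ell\cdots W_1$ is Haar distributed and independent of the earlier layers. Put $y_\ell=U_\ell^\top x_\ell\in H$ and $y_0=\Pi x_0$. Then $|y_\ell|=\sqrt n\,\sigma_\ell$, and

$$x_\ell=f_\ell(U_\ell y_{\ell-1}),\qquad y_\ell=y_{\ell-1}+\varepsilon_\ell V_\ell(y_{\ell-1}),\qquad V_\ell(y)=U_\ell^\top h(U_\ell y).$$

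This is a Robbins–Monro iteration, with $|V_\ell(y)|\le|y|$ and $\|DV_\ell\|\le1$. By orthogonal invariance,

$$\mathbb EV_\ell(y)=b(\sigma)y,\qquad b(\sigma)=\mathbb E[Y\tanh(\sigma Y)]/\sigma-\beta,\qquad \sigma=|y|/\sqrt n.$$

The function $b$ is strictly decreasing, and $b(1)=0$. Below, $\mathbb E'$ conditions on the earlier layers, and $y,\sigma,\theta,P,K$ without an index refer to layer $\ell-1$.

**Part (a).** Put $\gamma_\ell=\langle y,V_\ell(y)\rangle/|y|^2$. Then $\log\sigma_\ell=\log\sigma+\varepsilon_\ell\gamma_\ell+O(\varepsilon_\ell^2)$, so

$$\mathbb E'\log^2\sigma_\ell\le(1+C\varepsilon_\ell^2)\log^2\sigma+C\varepsilon_\ell^2-2\varepsilon_\ell|b(\sigma)\log\sigma|.$$

We apply the Robbins–Siegmund theorem [10]. It states that if nonnegative adapted sequences satisfy $\mathbb E'X_\ell\le(1+\alpha_\ell)X_{\ell-1}+\alpha_\ell-D_{\ell-1}$, with deterministic summable $\alpha_\ell\ge0$, then almost surely $X_\ell$ converges and $\sum D_\ell<\infty$.

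Since $\sum\varepsilon_\ell=\infty$, the limit of $\log^2\sigma_\ell$ must be zero. Moreover, $|\mu_\ell|\le\varepsilon_\ell\sigma_{\ell-1}\to0$.

**Part (b).** On $H$ define

$$K_\ell=\frac{\sigma_0}{\sigma_\ell}\frac{\partial y_\ell}{\partial y_0},\qquad\theta_\ell=\frac{y_\ell}{|y_\ell|},\qquad P_\ell=I-\theta_\ell\theta_\ell^\top .$$

With $A_\ell=DV_\ell(y)-\gamma_\ell I$, we have

$$K_\ell=(I+\varepsilon_\ell A_\ell+O(\varepsilon_\ell^2))K,\qquad\|A_\ell\|\le2,\qquad\mathbb E'A_\ell=\sigma b'(\sigma)\theta\theta^\top\preceq0 .$$

Fix a unit vector $v$. Each increment of $\log|K_\ell v|$ is $O(\varepsilon_\ell)$ and has conditional mean at most $C\varepsilon_\ell^2$. Doob's inequality gives $\mathbb E\sup_{L\ge0}\log|K_Lv|=O(a)$. A union bound over a fixed finite net shows that, for each $\delta>0$, the probability that $\sup_L\|K_L\|>1+\delta$ tends to zero as $a\to0$.

For the lower bound, the same recursion gives $\mathbb E\|K_\ell\|_F^2\le(1+C\varepsilon_\ell^2)\mathbb E\|K\|_F^2$. These expectations are therefore bounded. Since $\mathbb E'[PV_\ell(y)]=0$, we can write $P_\ell=P+\varepsilon_\ell R_\ell+O(\varepsilon_\ell^2)$, where $R_\ell$ is bounded and $\mathbb E'R_\ell=0$. Hence

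$$P_\ell K_\ell-PK=\varepsilon_\ell(R_\ell+PA_\ell)K+O(\varepsilon_\ell^2\|K\|).$$

The first term is a martingale difference, because $P\theta=0$. Doob's inequality gives $\mathbb E\sup_L\|P_LK_L-P_0\|_F=O(a)$.

The projection $P_0$ has rank $n-2$. For small $a$, the $n-2$ largest singular values of all $K_L$ are thus arbitrarily close to $1$, with probability at least $1-\eta$. Finally,

$$\frac{\sigma_0}{\sigma_L}\frac{\partial x_L}{\partial x_0}=\frac{\sigma_{L-1}}{\sigma_L}\operatorname{diag}(f_L')\,U_LK_{L-1}\Pi,$$

and the product of the first two factors is $I+O(a)$. ∎

## A3 Lemmata

**Lemma 1 (Small Gain, Small Displacement).** *Let $f$ be normalized, with $\chi(f)=1+\varepsilon^2$ and $0\le\varepsilon\le0.1$. Let $0<v\le0.1$. Denote the mean and standard deviation of $f(u+\sigma Z)$ by $\tilde\mu$ and $\tilde\sigma$.*

*(i) If $\sigma=1-v$ and $|u|\le v$, then $|\tilde\mu|\le|u|+3\varepsilon v$ and $|\tilde\sigma-\sigma|\le9\varepsilon v$.*

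*(ii) If $\sigma=1+v$ and $u=0$, then $\tilde\sigma\ge\sigma-C\varepsilon v$ for an absolute constant $C$.*

*Proof.* Replacing $f$ by $-f$ if necessary, assume $a=\mathbb Ef'(Z)\ge0$. By (3), $\chi(f)\ge a^2+2(1-a^2)$, so $a\ge a^2\ge1-\varepsilon^2$. Thus $\psi(z)=f(z)-z$ satisfies

$$\mathbb E\psi'(Z)^2=\chi(f)-2a+1\le3\varepsilon^2.$$

(i) For $0<t\le1$, put $\sigma_t=1-tv$ and $X_t=tu+\sigma_tZ$. The derivative of $X_t$ in $t$ is $\dot X=u-vZ$. The density of $X_t$, divided by the standard normal density, is at most

$$\sigma_t^{-1}\exp\Big(\frac{t^2u^2}{2(1-\sigma_t^2)}\Big)\le\frac{e^{1/38}}{0.9}<\frac43 .$$

Hence $\|\psi'(X_t)\|\le2\varepsilon$. Since $\|\dot X\|\le\sqrt2\,v$, integrating $\frac d{dt}\mathbb E\psi(X_t)$ gives $|\tilde\mu-u|\le3\varepsilon v$.

Let $\bar\psi=\psi(X_t)-\mathbb E\psi(X_t)$. The Poincaré inequality gives $\|\bar\psi\|\le2\varepsilon$, and (4) gives $\|Z\bar\psi\|\le5\varepsilon$. The function $D(t)=\operatorname{Var}f(X_t)-\sigma_t^2$ satisfies $D(0)=0$ and

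$$\tfrac12D'(t)=-v\,\mathbb E[Z\bar\psi]+\sigma_t\,\mathbb E[Z\dot X\psi'(X_t)]+\mathbb E[\bar\psi\dot X\psi'(X_t)].$$

We have $\|Z\dot X\|\le2v$ and $\|\bar\psi\dot X\|\le7\varepsilon v$. The three terms are therefore at most $2\varepsilon v$, $4\varepsilon v$ and $14\varepsilon^2v$ in absolute value. So $|\tilde\sigma^2-\sigma^2|\le15\varepsilon v$. In particular $\tilde\sigma\ge0.8$, and division by $\tilde\sigma+\sigma\ge1.7$ proves (i).

(ii) We have

$$\tilde\sigma^2-\sigma^2=2\sigma\,\mathbb E[Z\psi(\sigma Z)]+\operatorname{Var}\psi(\sigma Z),$$

which vanishes at $\sigma=1$. The first term has derivative $2\sigma\,\mathbb E[(1+Z^2)\psi'(\sigma Z)]$. This is $O(\varepsilon)$ by Cauchy–Schwarz under $\mathcal N(0,1)$, because $\sigma^2\le1.21<2$.

The density of $\sigma Z$ is at least $1/\sigma$ times that of $Z$. Hence

$$\operatorname{Var}\psi(\sigma Z)\ge\sigma^{-1}\operatorname{Var}\psi(Z)\ge\operatorname{Var}\psi(Z)-3\varepsilon^2v.$$

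Together these give $\tilde\sigma^2-\sigma^2\ge-C\varepsilon v$. ∎

**Lemma 2 (Weakly Nonlinear Layers).** *For $|\varepsilon|\le\frac16$ and $i=1,2$, define*

$$h_1(z)=\sqrt e\,\sin z-z,\qquad h_2(z)=1-\sqrt e\,\cos z,\qquad f_{i,\varepsilon}(z)=\frac{z+\varepsilon h_i(z)}{\sqrt{1+\varepsilon^2\,\mathbb Eh_i(Z)^2}} .$$

*These activations are normalized, smooth, increasing and uniformly Lipschitz. For $\omega=1$, the Jacobian of their moment mapping at $(0,1)$ is*

$$I+\varepsilon B_i+O(\varepsilon^2),\qquad B_1=\begin{pmatrix}0&0\\0&-1\end{pmatrix},\quad B_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{9}$$

*(i) At every input $(\mu,\sigma)$ with $\sigma>0$, the gain multiplied by $\sigma^2/\tilde\sigma^2$ lies in $[1,1+36\varepsilon^2]$.*

*(ii) Fix a compact rectangle in $\mathbb R\times(0,\infty)$. All compositions of such layers with $\omega\in\{0,1\}$ and $\sum|\varepsilon|\le3$ map it into one compact subset of $\mathbb R\times(0,\infty)$. Their first and second derivatives on it are uniformly bounded.*

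*(iii) Let $I\subset(0,\infty)$ be a compact interval containing $1$. There is $c>0$ such that, for all small $\varepsilon>0$ and all $\sigma\in I$, the layer $f_{1,\varepsilon}$ with $\omega=0$ gives $\tilde\mu=0$ and $\tilde\sigma-1=\lambda(\sigma-1)$ with $0\le\lambda\le e^{-c\varepsilon}$.*

*Proof.* Both $h_i(Z)$ are orthogonal to $1$ and $Z$, and $|h_i'|\le3$. This gives the first assertions.

For $\omega=1$, the moment mapping is smooth in $(\varepsilon,\mu,\sigma)$ and is the identity at $\varepsilon=0$. With $X=\mu+\sigma Z$, its $\varepsilon$-derivative there is $(\mathbb Eh_i(X),\mathbb E[Zh_i(X)])$. Writing $q=e^{(1-\sigma^2)/2}$, this equals

$$\big(q\sin\mu-\mu,\ \sigma(q\cos\mu-1)\big)\ \text{ for }i=1,\qquad\big(1-q\cos\mu,\ \sigma q\sin\mu\big)\ \text{ for }i=2.$$

Differentiating at $(0,1)$ proves (9).

(i) The lower bound is the Poincaré inequality. For the upper bound, $\tilde\sigma\ge\mathbb E[Zf(X)]=\sigma\,\mathbb Ef'(X)$. The quantity in question is therefore at most

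$$1+\frac{\varepsilon^2\operatorname{Var}h_i'(X)}{(1+\varepsilon\,\mathbb Eh_i'(X))^2}\le1+36\varepsilon^2 .$$

(ii) We have $e^{-C|\varepsilon|}\le f'\le e^{C|\varepsilon|}$, so the same bounds hold for $\tilde\sigma/\sigma$. Also $|\tilde\mu|\le|\mu|+C|\varepsilon|(1+|\mu|+\sigma)$. The discrete Gronwall inequality confines all trajectories to one compact set.

On that set, smoothness in $\varepsilon$ gives $\|Dg\|\le1+C|\varepsilon|$ and $\|D^2g\|\le C|\varepsilon|$. The chain rule bounds the first two derivatives of a composition by $e^{3C}$ and $3Ce^{6C}$.

(iii) The activation is odd, so $\tilde\mu=0$. Since $\sigma=1$ is fixed for every $\varepsilon$, the ratio $\lambda=(\tilde\sigma-1)/(\sigma-1)$ is smooth in $(\varepsilon,\sigma)$. At $\varepsilon=0$ it equals $1$ and has $\varepsilon$-derivative $\sigma(q-1)/(\sigma-1)$. This derivative is negative for every $\sigma>0$, with value $-1$ at $\sigma=1$. Compactness of $I$ completes the proof. ∎

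## A4 References

[1] G. Klambauer, T. Unterthiner, A. Mayr and S. Hochreiter. Self-normalizing neural networks. NIPS 2017. arXiv:1706.02515.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS 2016.

[3] S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. ICLR 2017.

[4] G. Philipp, D. Song and J. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577.

[5] Z. Chen, L. Deng, B. Wang, G. Li and Y. Xie. A comprehensive and modularized statistical framework for gradient norm equality in deep neural networks. arXiv:2001.00254.

[6] J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.

[7] Y. Lu, S. Gould and T. Ajanthan. Bidirectionally self-normalizing neural networks. arXiv:2006.12169.

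[8] A. Meterez et al. Towards training without depth limits: batch normalization without gradient explosion. arXiv:2310.02012.

[9] *Redefining self-normalization property.* Preprint, listed at paperswithcode.com/paper/redefining-self-normalization-property.

[10] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971, 233–257.
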